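\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{How often must the VaR be checked?\\
Sharp long-horizon asymptotics for power utility\\
under a growth-optimal benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Black--Scholes market with deterministic coefficients we maximise a power utility, $0<\gamma<1$, over all adapted strategies. The $\alpha$-quantile of wealth must be at least $1-\zeta$ times that of the growth-optimal portfolio. Time is measured by the cumulated squared market price of risk. If the bound holds on all of $[0,T]$, then as $T\to\infty$ the investor keeps the share
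$\zeta+(1-\zeta)(2v_\alpha+o(1))/\ln T$
of Merton's certainty equivalent, with an explicit constant $v_\alpha$. The same is true if the gaps between control dates are $o(\sqrt t/\ln t)$. This threshold is sharp: for gaps asymptotic to $\sqrt t/(c\ln^p t)$, $-1<p\le1$, the second term is strictly larger, and we find it exactly.
\end{abstract}

\section{Introduction}

We study Merton's problem \cite{Me} for an investor whose Value-at-Risk (VaR) is restricted at many dates.

Basak and Shapiro \cite{BS} showed that a bound at maturity alone leads the investor to protect some states and give up the others. The cheapest protection is a digital option, as in quantile hedging \cite{Br,FL}. Kl\"uppelberg and Pergamenchtchikov \cite{KP} imposed the bound on the whole investment interval, for nonrandom strategies. Chouaf and Pergamenchtchikov \cite{CP} admitted all adapted strategies. The VaR of such a strategy cannot be computed, so they bounded a pathwise substitute ${\rm VaR}^*$, built from a normalised stochastic integral. Under a restriction on the horizon, their optimal strategy is again nonrandom.

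We ask what the words ``on the whole interval'' achieve when the strategy is random and the true quantile is used. How much utility can feedback recover, and how many of the dates are needed?

We answer this for long horizons, with one change in the formulation. In \cite{CP} the permitted quantile is $1-\zeta$ times that of the bond. Here it is $1-\zeta$ times that of the growth-optimal (Kelly) portfolio, so that the limit keeps pace with the market. The bond benchmark is not treated.

With this limit, a bound at maturity alone costs asymptotically nothing, while a bound on ${\rm VaR}^*$ costs asymptotically the whole certainty equivalent (Remark~\ref{rem}). We show that the true uniform bound leaves the share $\zeta$, as an almost sure guarantee would. The level $\alpha$ first appears in a term of order $1/\ln T$. That term is earned by a feedback on the normalised integral of \cite{CP}. When the control dates are sparse, it pays to buy a narrow option just before each of them. The two methods balance at about $\sqrt T\ln T$ dates, and we find the exact constant on both sides of this threshold and at it.

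Risk constraints at finitely many dates are studied in \cite{JKT,KS,SW}. Ethier \cite{Et} and Long \cite{Lo} study quantiles of wealth at one horizon for strategies that repeat the same bet. To our knowledge, no earlier work determines the terms found here. The proofs use the classical facts that wealth divided by Kelly wealth is a local martingale and that $e^{-u/2}B_{e^u}$ is an Ornstein--Uhlenbeck process. The averaging over dates in Section~\ref{sec:up} is adapted from the second moment method for Martin kernels, see \cite{BPP}.

Section~2 describes the market, and Section~3 states the problems and results. The proofs are in Section~4. Three technical lemmas are left to the Appendix.

\section{The model}

As in \cite{CP}, a bond and $d$ stocks have deterministic interest rate $r_t$, appreciation rates $\mu_t$ and nonsingular volatility matrix $\sigma_t$. The filtration $(\cF_t)$ is generated by the driving Brownian motion $W$. Put $R_t=\int_0^t r_s\,ds$, $\theta_t=\sigma_t^{-1}(\mu_t-r_t\1)$ and $\|y\|_t^2=\int_0^t|y_s|^2ds$. Let $\cY$ be the class of progressively measurable $\mathbb R^d$-valued processes with $\|y\|_T<\infty$ a.s. The control $y\in\cY$ corresponds to the stock fractions $(\sigma_t')^{-1}y_t$ and to the wealth
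\[
dX^y_t=X^y_t(r_t+y_t'\theta_t)\,dt+X^y_t\,y_t'\,dW_t,\qquad X^y_0=x>0 .
\]
For $0<\gamma<1$ the cost function is $J_T(y)=\E(X_T^y)^\gamma$.

We assume that $\theta_t\ne0$ for almost all $t$, that $\|\theta\|_t<\infty$, and that $\|\theta\|_t\to\infty$. The deterministic time change $t\mapsto\|\theta\|_t^2$ then reduces the model to the case
\begin{equation}\label{clock}
|\theta_t|=1 .
\end{equation}
\emph{All dates and horizons below are read on this clock.} For constant coefficients it is only a change of the time unit. Under \eqref{clock}, $B_t=\int_0^t\theta_s'dW_s$ is a Brownian motion, and
\[
\xi_t=B_t/\sqrt t
\]
is the normalised stochastic integral $\xi_t(\theta)$ of \cite{CP}.

The growth-optimal wealth is $X_t^\theta=xe^{R_t+B_t+t/2}$. The ratio $Y=X^y/X^\theta$ is the stochastic exponential of $\int(y-\theta)'dW$. By martingale representation, every strictly positive continuous local martingale with $Y_0=1$ is such a ratio.

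\section{Optimisation problems}

\subsection{The unconstrained problem}

Merton's control is $y^0=\theta/(1-\gamma)$. With $\nu=\gamma/(1-\gamma)$ put
\[
M_t=X_t^{y^0}/X_t^\theta=e^{\nu B_t-\nu^2t/2}.
\]
We call $\rho_T(y)=(J_T(y)/J_T(y^0))^{1/\gamma}$ the \emph{efficiency} of $y$. It is the ratio of the two certainty equivalents. Direct substitution gives
\begin{equation}\label{hell}
\rho_T(y)^\gamma=\E\,Y_T^\gamma M_T^{1-\gamma}.
\end{equation}
H\"older's inequality gives $\rho_T(y)\le1$, which is Merton's theorem.

\subsection{The constrained problem}

Fix $0<\alpha\le1/2$ and $0<\zeta<1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(\alpha)$.

\begin{definition}
For $y\in\cY$ put
\[
Q_t(y)=\sup\{w:\P(X_t^y<w)\le\alpha\},\qquad {\rm VaR}_t(y)=xe^{R_t}-Q_t(y).
\]
The level risk function is $\zeta_t(x)=xe^{R_t}-(1-\zeta)Q_t(\theta)$.
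\end{definition}

Here $Q_t(\theta)=xe^{R_t+t/2+z\sqrt t}$. Replacing $Q_t(\theta)$ by $Q_t(0)$ would give the level function of \cite{CP}. For a set of control dates $\cT\subset[0,\infty)$ we require ${\rm VaR}_t(y)\le\zeta_t(x)$, that is,
\begin{equation}\label{con}
Q_t(y)\ge(1-\zeta)Q_t(\theta)\qquad\text{for all }t\in\cT\cap[0,T].
\end{equation}
Let $\rho_T^*(\cT)$ be the supremum of $\rho_T(y)$ over all $y\in\cY$ satisfying \eqref{con}. To state the results we need the bounded function $h$ and the constant $v$ given by
\begin{equation}\label{hv}
h(\xi)=2\,\frac{\Phi(\xi)-\1_{\{\xi>z\}}}{\varphi(\xi)},\qquad
v=v_\alpha=\int_{\mathbb R}h^2\varphi .
\end{equation}

\begin{theorem}\label{th1}
Let $\cT=[0,\infty)$ or, more generally, let ${\rm dist}(t,\cT)=o(\sqrt t/\ln t)$. Then, as $T\to\infty$,
\[
\rho_T^*(\cT)=\zeta+(1-\zeta)\,\frac{2v+o(1)}{\ln T}.
\]
Moreover, fix $\delta>0$. Invest the fraction
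$\kappa=(1-\zeta)\exp\{-2v/((1+2\delta)\ln T)\}$
of the endowment according to
\begin{equation}\label{feed}
y_t=\theta_t\left(1+\frac{2h(\xi_t)\,\1_{\{t\ge1\}}}{\sqrt t\,\big((1+\delta)\ln T-\ln t\big)}\right)
\end{equation}
and the rest according to $y^0$, without transfers. For large $T$ this strategy satisfies \eqref{con} on all of $[0,T]$ and has efficiency at least $1-\kappa$.
\end{theorem}

The control \eqref{feed} takes more risk than Kelly's when $\xi_t$ is below its $\alpha$-quantile, and less when it is above.

Next let $\cT=\{t_1<t_2<\cdots\}$, where $t_k\to\infty$ and
\begin{equation}\label{gaps}
t_{k+1}-t_k\sim\frac{\sqrt{t_k}}{c\,(\ln t_k)^p},\qquad c>0,\quad -1<p\le1 .
\end{equation}
The number of dates in $[0,T]$ is then asymptotic to $2c\sqrt T(\ln T)^p$. Put $c_\alpha=c\,\varphi(z)$.

\begin{theorem}\label{th2}
Under \eqref{gaps}, as $T\to\infty$,
\[
\rho_T^*(\cT)=\zeta+(1-\zeta)\,\frac{\Lambda+o(1)}{(\ln T)^{(p+1)/2}} .
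\]
If $p<1$, then $\Lambda=\sqrt{3(p+1)/c_\alpha}$. If $p=1$, then
\begin{equation}\label{Lam}
\Lambda=2v\,\exp\int_0^\infty\left(\frac1{w+l(w)}-\frac1{w+w^2/(2v)}\right)dw,
\end{equation}
where
\[
l(w)=\min_{0\le b\le w}\left\{\frac{(w-b)^2}{2v}+\frac{c_\alpha b^3}6\right\}.
\]
The constant \eqref{Lam} exceeds $2v$ for every $c$ and tends to $2v$ as $c\to\infty$.
\end{theorem}

The last theorem describes all nearly optimal strategies. It also shows by how much Kelly's own VaR can be improved at all late control dates at once.

\begin{theorem}\label{th3}
Let $\cT$ be as in Theorem~\ref{th2}, or as in Theorem~\ref{th1} with $p=1$ and $\Lambda=2v$.

(i) Suppose that the controls $y^T$ satisfy \eqref{con} and $\liminf_{T\to\infty}\rho_T(y^T)\ge\zeta$. Then
\[
X^{y^T}\longrightarrow(1-\zeta)X^\theta+\zeta X^{y^0}
\]
in probability, uniformly on bounded time intervals.

(ii) As $T\to\infty$,
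\[
\sup_{y\in\cY}\ \inf_{t\in\cT\cap[\ln^2T,\,T]}\frac{Q_t(y)}{Q_t(\theta)}
=1+\frac{\Lambda+o(1)}{(\ln T)^{(p+1)/2}} .
\]
\end{theorem}

\begin{remark}\label{rem}
Suppose that \eqref{con} is imposed only at $t=T$. The claim $Q_T(\theta)\1_{\{\xi_T\ge z\}}$ meets it and costs
\[
x\,\E\big[e^{-\sqrt T(\xi_T-z)};\,\xi_T\ge z\big]\le x(2\pi T)^{-1/2}.
\]
Investing the rest according to $y^0$ gives an efficiency tending to $1$.

Suppose instead that $Q_T(y)$ is replaced by the random variable $Q_T^*$ which defines ${\rm VaR}^*$ in \cite{CP}. It satisfies
\[
Q_T^*\le x\exp\Big\{R_T+\int_0^Ty_t'\theta_t\,dt-\tfrac12\|y\|_T^2-|z|\,\|y\|_T\Big\}.
\]
The bound then implies $\frac12\|y-\theta\|_T^2\le|z|\,\|y-\theta\|_T-\ln(1-\zeta)$ a.s., so every moment of $Y_T$ is bounded in $T$. Since $\E M_T^w\to0$ for $0<w<1$, \eqref{hell} and H\"older's inequality show that the efficiency tends to $0$. The same argument applies to nonrandom strategies.
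\end{remark}

\section{Proofs}

\subsection{Notation}

Put $V_t=B_t-z\sqrt t$. Then $\P(V_t\ge0)=1-\alpha$ for $t>0$, and
\begin{equation}\label{equiv}
Q_t(y)\ge e^wQ_t(\theta)\iff\P(V_t+\ln Y_t\ge w)\ge1-\alpha .
\end{equation}
In Sections~\ref{sec:up} and~\ref{sec:low}, either \eqref{gaps} holds or $\cT=[0,\infty)$. We call the latter the \emph{continuous case}, and there we put $p=1$ and $\Lambda=2v$. Let
\[
n=\ln T,\qquad \eps=n^{-(p+1)/2},\qquad \tau(t)=\eps^{1/2}t^{2/5},\qquad \check t=t-\tau(t).
\]
The interval $[\check t,t]$ is the \emph{window} of the date $t$.

Limits are taken as $T\to\infty$, uniformly in the dates under consideration. Constants $C$ depend on neither $T$ nor the dates. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$, and $\iota$ denotes any such quantity. Every negative power of $t$ is negligible when $\ln t\ge\eps^{-1/2}$.

Under \eqref{gaps} we write $u_k=\ln t_k$ and $\tau_k=\tau(t_k)$. Then
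\begin{equation}\label{mesh}
t_k^{-1/2}\sim c\,u_k^p\,(u_{k+1}-u_k)\sim c\,u_k^p\,(u_k-u_{k-1}).
\end{equation}
For $u_k\ge\eps^{-1/2}$ the length $\tau_k$ is a negligible fraction of the adjacent gaps. In particular these windows are disjoint.

Let $\varphi_\tau$ be the centred normal density with variance $\tau$. For $0\le s<t$ put
\begin{equation}\label{K}
K_s^t=\frac{\sqrt t}{\varphi(z)}\,\varphi_{t-s}(z\sqrt t-B_s).
\end{equation}
This is a positive martingale in $s$ with $K_0^t=1$, namely the density process of the law conditioned on $V_t=0$. For $s>0$ we have $K_s^t=k_{\ln(t/s)}(\xi_s)$, where
\[
k_r(\xi)=\frac1{\varphi(z)\sqrt{1-e^{-r}}}\;\varphi\!\left(\frac{z-e^{-r/2}\xi}{\sqrt{1-e^{-r}}}\right).
\]
We also put $\Gamma(r)=k_r(z)-1$ and $\Psi(w)=e^w-1-w$.

Both halves of the proof lead to the equation
\begin{equation}\label{ode}
\beta'(s)=L(s,\beta(s)),\qquad
L(s,\beta)=\min_{a,b\ge0,\ a+b=\beta}\left\{\frac{a^2}{2v}+\frac{c_\alpha s^pb^3}6\right\}.
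\end{equation}
If $p<1$, the minimum is restricted to $a=0$. In the continuous case it is restricted to $b=0$, and the second term is absent.

The variable $s$ stands for $\ln t/\ln T$, and $\eps\beta$ is the deficit of expected log-wealth that has to be made up at the quantile. Feedback makes up the part $a$ at a quadratic cost, and options make up the part $b$ at a cubic cost. Both costs are added to the deficit. By Lemma~\ref{A3}, $\Lambda$ is the critical initial deficit for survival until $s=1$.

\subsection{A bound for all strategies}\label{sec:up}

\begin{proposition}\label{pU}
Assume \eqref{gaps}. For each large $T$ let $e^N$ be a continuous local martingale on $[n^2,T]$ such that $e^N\ge n^{-3}$, $\E e^{N_{n^2}}\le n$ and
\begin{equation}\label{weak}
\P(V_t+N_t\ge0)\ge1-\alpha-1/T,\qquad t\in\cT\cap[n^2,T].
\end{equation}
Then $\E N_{n^2}\ge-(\Lambda+o(1))\,\eps$.
\end{proposition}

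\begin{proof}
Write $dN_t=\eta_t'dW_t-\frac12|\eta_t|^2dt$. Since $N\ge-3\ln n$ and $\E N_{n^2}\le\ln n$, localisation gives $\E\int_{n^2}^T|\eta_t|^2dt\le8\ln n$. So the function
\[
H(u)=-\E N_{e^u}\le3\ln n
\]
is nondecreasing, with increments $\frac12\E\int|\eta_t|^2dt$. The lower bound on $N$ and $\E e^{N_t}\le n$ also give $\|N_t\|_{L^4}\le C\ln n$. Fix a small $\delta>0$.

\emph{Step 1: one date.} Let $t\in\cT\cap[T^\delta,T]$ and $0<w\le n$. Put $D=V_t+N_{\check t}$ and $\Delta=N_t-N_{\check t}$. If $D<0\le D+\Delta$, then $\Psi(\Delta)\ge D^2/2$. Hence
\[
\1_{\{D+\Delta\ge0\}}\le\int_0^1\1_{\{D+ws\ge0\}}\,2s\,ds+\frac{2\Psi(\Delta)}{w^2},
\]
because the integral equals $(1-D^2/w^2)_+$ when $D<0$. As $\E e^\Delta\le1$, we have $\E\Psi(\Delta)\le\frac12\E\int_{\check t}^t|\eta_s|^2ds$. Take expectations, and use \eqref{weak} and Lemma~\ref{A2}. This gives
\begin{equation}\label{one}
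0\le\E\big[N_{\check t}K^t_{\check t}\big]+\frac{2w}3
+\frac{\sqrt t}{\varphi(z)w^2}\,\E\int_{\check t}^t|\eta_s|^2ds+\iota .
\end{equation}

\emph{Step 2: a block of dates.} Let $\delta n\le u\le n-\sqrt n$. In this step the indices run over the dates with $u+n^{1/4}\le u_k\le u+\sqrt n$. Put
\[
S=\sum_kt_k^{-1/2},\qquad \omega_k=\frac{t_k^{-1/2}}S,\qquad Z=\sum_k\omega_kK^{t_k}_{\check t_k}.
\]
By \eqref{mesh}, $S\sim c\,u^p\sqrt n$ and $\omega_k\sim(u_k-u_{k-1})/\sqrt n$. Lemma~\ref{A1} and the monotonicity of $\Gamma$ yield
\begin{equation}\label{var}
{\rm Var}\,Z\le C\sum_k\omega_k^2\sqrt{t_k/\tau_k}
+2\sum_j\omega_j\sum_{k>j}\omega_k\Gamma(u_k-u_j)\le\frac{v+o(1)}{\sqrt n}.
\end{equation}
Indeed, the first sum is negligible, and each inner sum is at most $(1+o(1))n^{-1/2}\int_0^\infty\Gamma$.

Almost none of this variance arises inside the windows. To see this, let $Z_t=\E[Z|\cF_t]$. By \eqref{cov}, the nondecreasing function $t\mapsto\E Z_t^2$ is convex on each interval $[\check t_k,\check t_{k+1}]$. It is constant after the last $\check t_k$. Therefore
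\begin{equation}\label{varw}
\sum_k\E(Z_{t_k}-Z_{\check t_k})^2\le\max_k\frac{\tau_k}{\check t_{k+1}-\check t_k}\ {\rm Var}\,Z=\iota .
\end{equation}

Write $H(u+\sqrt n)-H(u)=H_1+H_2$, where $H_2$ is the part of $\frac12\E\int|\eta|^2$ that comes from the windows of these dates. By \eqref{cov}, $\E(K_{e^u}^{t_k}-1)^2\le\Gamma(2n^{1/4})$, so $\E[N_{e^u}K^{t_k}_{\check t_k}]=-H(u)+\iota$. Dropping the nonpositive drift of $N$ after time $e^u$, we obtain
\begin{align*}
\sum_k\omega_k\E\big[N_{\check t_k}K^{t_k}_{\check t_k}\big]
&\le-H(u)+\E\Big[Z\int_{e^u}^{e^{u+\sqrt n}}\eta_t'dW_t\Big]+\iota\\
&\le-H(u)+\sqrt{2H_1{\rm Var}\,Z}+\iota .
\end{align*}
The last step is the Cauchy--Schwarz inequality, applied separately outside the windows and, with \eqref{varw}, inside them. Averaging \eqref{one} with the weights $\omega_k$ now gives
\[
H(u)\le\sqrt{2H_1{\rm Var}\,Z}+\frac{2w}3+\frac{2H_2}{\varphi(z)Sw^2}+\iota .
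\]
Choose $w^3=6H_2/(\varphi(z)S)$, which is at most $n^3$ for large $T$, or let $w\downarrow0$ if $H_2=0$. With \eqref{var} we get
\begin{equation}\label{block}
H(u)\le(1+o(1))\left\{\Big(\frac{2vH_1}{\sqrt n}\Big)^{1/2}
+\Big(\frac{6H_2}{c_\alpha u^p\sqrt n}\Big)^{1/3}\right\}+\iota .
\end{equation}

\emph{Step 3: explosion.} Suppose that $-\E N_{n^2}\ge\lambda\eps$ for some $\lambda>\Lambda$ along a sequence $T\to\infty$. Choose $\delta$ as in Lemma~\ref{A3}(ii). For $s_i=\delta+i/\sqrt n\le1$ put $\beta_i=H(ns_i)/\eps\ge\lambda$. At $u=ns_i$, denote the two terms in the braces of \eqref{block} by $\eps a$ and $\eps b$. Since $n^{1+p}\eps^2=1$,
\begin{equation}\label{euler}
\beta_{i+1}-\beta_i=\frac1{\sqrt n}\left\{n\eps\,\frac{a^2}{2v}+\frac{c_\alpha s_i^pb^3}6\right\},
\qquad a+b\ge(1-o(1))\beta_i .
\end{equation}
Here $n\eps=1$ if $p=1$, and $n\eps\to\infty$ if $p<1$. So the least possible value of the braces is increasing in $\beta_i$, and it converges to $L(s_i,\beta_i)$ uniformly for bounded $\beta_i$. We compare with the Euler scheme for \eqref{ode} started at $\beta(\delta)=\lambda$. For every fixed $R\ge1$ and large $T$, it shows that $\beta_i\ge R$ for some $s_i\le1-\delta$.

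When $\beta_i\ge1$, \eqref{euler} also gives $\beta_{i+1}-\beta_i\ge\beta_i^2/(C\sqrt n)$, with $C$ independent of $R$. Thus the passage from $2^jR$ to $2^{j+1}R$ takes an $s$-time of at most $n^{-1/2}+C2^{-j}/R$. The level $n^2$ is therefore reached within a further time $o(1)+2C/R$, which is less than $\delta/2$ if $R$ is large. This contradicts $\beta_i\le3n\ln n$.
\end{proof}

\subsection{Construction of the strategies}\label{sec:low}

\begin{proposition}\label{pL}
Assume \eqref{gaps} or $\cT=[0,\infty)$, and let $0<\lambda<\Lambda$. There is $\bar t\ge2$ such that for every large $T$ there is a continuous local martingale $e^N$ on $[0,T]$ with
\begin{equation}\label{goal}
\P(V_t+N_t\ge\lambda\eps)\ge1-\alpha,\qquad t\in\cT\cap[\bar t,T].
\end{equation}
Moreover, $N=0$ on $[0,1]$ and $\sup_{t\le\bar t}\E N_t^4\to0$.
\end{proposition}

\begin{proof}
Fix $\lambda<\lambda_1<\lambda_2<\Lambda$. Lemma~\ref{A3}(i) gives continuous nonnegative functions $a$, $b$ on $[0,1]$ with
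\begin{equation}\label{ab}
\beta(s):=a(s)+b(s)=\lambda_2+\int_0^s\left(\frac{a(r)^2}{2v}+\frac{c_\alpha r^pb(r)^3}6\right)dr .
\end{equation}

\emph{Step 1: the strategy.} Under \eqref{gaps}, call $t_j\le T$ an \emph{option date} if $u_j>\eps^{-1/2}$. In the continuous case there are no option dates. Put $g(u)=\eps\beta(u/n)$ for $0\le u\le\eps^{-1/2}$, and $g(u)=\eps a(u/n)$ afterwards. For $t\ge1$ outside the windows of the option dates let
\[
\eta_t=\frac{g(\ln t)\,h(\xi_t)}{v\sqrt t}\,\theta_t ,
\]
and let $\eta_t=0$ otherwise. Put $F_t=\int_0^t\eta_s'dW_s-\frac12\|\eta\|_t^2$. Since $h$ is bounded,
\begin{equation}\label{F4}
\|F_t\|_{L^4}\le C\eps(1+\ln t),\qquad t\ge1 .
\end{equation}

Set $N_0=0$, and $dN=dF$ outside these windows. For an option date $t_j$ put
\begin{gather*}
b_j=\eps\,b(u_j/n),\qquad D_j=V_{t_j}+N_{\check t_j}-\lambda_1\eps,\qquad A_j=\{|N_{\check t_j}|\le t_j^{1/6}\},\\
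\chi_j=-D_j\,\1_{\{-b_j\le D_j<0\}}\1_{A_j},\qquad \pi_j=\ln\E[e^{\chi_j}|\cF_{\check t_j}]\ge0 .
\end{gather*}
In its window set $e^{N_t}=e^{N_{\check t_j}}\E[e^{\chi_j-\pi_j}|\cF_t]$. Thus the investor pays the premium $\pi_j$ for a claim which repairs shortfalls of size at most $b_j$. The process $e^N$ is a continuous local martingale, and the last assertion follows from \eqref{F4}.

\emph{Step 2: the effect of the feedback.} Let $2\le t\le T$ and $u=\ln t$. We have $dK_s^t=s^{-1/2}k'_{\ln(t/s)}(\xi_s)\,dB_s$. It\^o's product rule and Lemma~\ref{A1} give
\[
\E\big[F_{\check t}K^t_{\check t}\big]
=\int\left(\frac{2\Gamma(r)}v\,g(u-r)-\frac{g(u-r)^2}{2v^2}\int_{\mathbb R}h^2k_r\varphi\right)dr .
\]
The outer integral is over those $r\in[0,u]$ for which $e^{u-r}$ lies neither in $[\check t,t]$ nor in the window of an option date. The omitted set has measure $O(\eps^{1/2})$, because $\sum_jt_j^{-3/5}<\infty$. By \eqref{cov}, $|\int h^2k_r\varphi-v|\le C\,\Gamma(2r)^{1/2}$. Both $\Gamma$ and $\Gamma^{1/2}$ are integrable, and either $a=0$ or $n\eps=1$. Hence
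\begin{equation}\label{FK}
\E\big[F_{\check t}K^t_{\check t}\big]
\ge\frac2v\int_0^ug(u-r)\Gamma(r)\,dr-\eps\int_0^{u/n}\frac{a(r)^2}{2v}\,dr-o(\eps).
\end{equation}

\emph{Step 3: dates without options.} Let $t\in\cT\cap[2,T]$ not be an option date. Then $N=F$ on $[0,t]$ and $g=\eps\beta(\cdot/n)$ on $[0,u]$. Recall that $2\Gamma/v$ is a probability density. By \eqref{FK}, \eqref{ab} and the uniform continuity of $\beta$,
\[
\E\big[N_{\check t}K^t_{\check t}\big]\ge\eps\left(\lambda_2-\frac{2\beta(1)}v\int_u^\infty\Gamma-o(1)\right).
\]
Choose $\bar t$ so that the middle term is smaller than $(\lambda_2-\lambda_1)/2$ for $u\ge\ln\bar t$. Apply Lemma~\ref{A2} to $N_{\check t}-\lambda_1\eps$. By \eqref{F4} the error is $O(\eps^{5/4})$. So for $t\ge\bar t$ and large $T$,
\[
\P(V_t+N_{\check t}\ge\lambda_1\eps)\ge1-\alpha+\frac{\eps}{C\sqrt t}.
\]
The quadratic variation of $N$ on $[\check t,t]$ is at most $C\eps^{5/2}t^{-3/5}$. The exponential martingale inequality gives
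\[
\P\big(N_t-N_{\check t}<-(\lambda_1-\lambda)\eps\big)\le\exp\{-\eps^{-1/2}t^{3/5}/C\}=o(\eps/\sqrt t).
\]
This proves \eqref{goal} at $t$, and completes the proof in the continuous case.

\emph{Step 4: size of the premiums.} From now on the indices refer to option dates. Put $x_j=z\sqrt{t_j}-B_{\check t_j}$ and $f_j=\varphi_{2\tau_j}(x_j)\le1$. The ratio $t_j^{1/6}/\sqrt{\tau_j}$ is negligible, and
$|\varphi_\tau'(x+w)|\le C\tau^{-1/2}\varphi_{2\tau}(x)$ for $|w|\le\sqrt\tau$.
Hence, on $A_j$, the conditional density of $D_j$ given $\cF_{\check t_j}$ is bounded on $[-b_j,0]$ by
\begin{equation}\label{dens}
\varphi_{\tau_j}(x_j)+\iota f_j\le Cf_j .
\end{equation}
In particular $\E[\chi_j|\cF_{\check t_j}]\le\pi_j\le Cf_j$, which is negligible. Comparison with an integral, using \eqref{mesh}, shows that for every $i$
\begin{equation}\label{sum}
\sum_{j\ne i}t_j^{-1/2}\big(1-e^{-|u_j-u_i|}\big)^{-1/2}\le Cn^2 .
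\end{equation}
We have $\E f_j\le t_j^{-1/2}$, and $\E[f_j|\cF_{\check t_i}]\le(t_j-t_i)^{-1/2}$ for $j>i$. Expanding the fourth power and conditioning successively, we get $\E(\sum_jf_j)^4\le Cn^8$ from \eqref{sum}. Since $N\ge F-\sum_j\pi_j$ and $\E e^{N_t}\le1$,
\begin{equation}\label{N4}
\|N_t\|_{L^4}\le Cn^2,\qquad \P(A_j^c)\le Cn^8t_j^{-2/3}=\iota\,t_j^{-1/2}.
\end{equation}

\emph{Step 5: option dates.} Let $t=t_k$, $u=u_k$ and $K=K^t$. An earlier option $j<k$ contributes to $\E[N_{\check t}K_{\check t}]$ the amount
\begin{equation}\label{opt}
\E[(\chi_j-\pi_j)K_{t_j}]\ge\E[\chi_j(K_{t_j}-K_{\check t_j})]-\E[\Psi(\chi_j)K_{\check t_j}],
\end{equation}
where we used $\pi_j\le\E[e^{\chi_j}-1|\cF_{\check t_j}]$. Put $G_j=t_j^{-1/2}\sqrt{t/(t-t_j)}$. By \eqref{sum}, $\sum_{j<k}G_j\le Cn^2$.

On $\{\chi_j\ne0\}$ we have $|B_{t_j}-B_{\check t_j}|\le|x_j|+\sqrt{\tau_j}$. Differentiating \eqref{K}, we find on this event
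\[
|K_{t_j}-K_{\check t_j}|\le C\sqrt t\ \frac{|x_j|+\sqrt{\tau_j}}{t-t_j}.
\]
The density of $x_j$ is at most $Ct_j^{-1/2}$, so $\E[(|x_j|+\sqrt{\tau_j})f_j]\le C\sqrt{\tau_j/t_j}$. The first term on the right of \eqref{opt} is therefore at most $CG_j\sqrt{\tau_j/(t-t_j)}=\iota G_j$ in absolute value.

For the second term, note that $\varphi_{\tau_j}(x_j)=\varphi(z)t_j^{-1/2}K^{t_j}_{\check t_j}$ and $\E[f_jK_{\check t_j}]\le CG_j$. Also $\int_0^{b_j}\Psi\le(1+o(1))b_j^3/6$. By \eqref{dens} and \eqref{cov},
\[
\E[\Psi(\chi_j)K_{\check t_j}]\le(1+o(1))\,\frac{\varphi(z)b_j^3}{6\sqrt{t_j}}\,\big(1+\Gamma(u-u_j)\big)+\iota G_j .
\]
We sum over $j<k$ with the help of \eqref{mesh}. The terms containing $\Gamma$ add up to at most $C\eps^3\max(1,n^p)=o(\eps)$. The main terms form a Riemann sum, and we obtain
\[
\sum_{j<k}\E[(\chi_j-\pi_j)K_{t_j}]\ge-\eps\int_0^{u/n}\frac{c_\alpha r^pb(r)^3}6\,dr-o(\eps).
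\]
Since $g\ge\eps a(\cdot/n)$ and $u>\eps^{-1/2}\to\infty$, the first term on the right of \eqref{FK} is at least $\eps a(u/n)-o(\eps)$. Together with \eqref{ab} this yields
\[
\E[N_{\check t}K_{\check t}]+b_k\ge(\lambda_2-o(1))\,\eps .
\]
By Lemma~\ref{A2} and \eqref{N4}, the event $\{D_k\ge-b_k\}\cap A_k$ therefore has probability at least $1-\alpha$ for large $T$. On this event
\[
V_t+N_t=D_k+\chi_k+\lambda_1\eps-\pi_k\ge\lambda_1\eps-\pi_k\ge\lambda\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{th1} and~\ref{th2}}

\emph{Lower bounds.} Take $N$ from Proposition~\ref{pL}, and put
\[
\kappa=(1-\zeta)e^{-\lambda\eps},\qquad Y=\kappa e^N+(1-\kappa)M .
\]
By \eqref{equiv} and \eqref{goal}, the corresponding strategy satisfies \eqref{con} for $t\ge\bar t$.

For $t\le\bar t$, the variable $M_t$ is bounded below on $\{V_t\ge-1\}$ by a positive constant. So there is $w>0$ such that, for large $T$, we have $e^{V_t}Y_t\ge1-\zeta$ on $\{V_t\ge-w,\ N_t\ge-w\}$. If $t\le1$, this event has probability at least $1-\alpha$, because $N_t=0$. If $1\le t\le\bar t$, its probability is at least $\Phi(-z+w/\sqrt{\bar t})-o(1)>1-\alpha$. Hence \eqref{con} holds at all control dates.

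By \eqref{hell} the efficiency is at least
\[
1-\kappa=\zeta+(1-\zeta)(\lambda+o(1))\eps .
\]
Letting $\lambda\uparrow\Lambda$ gives both lower bounds. In the continuous case choose $\lambda=2v/(1+2\delta)$ and $\lambda_2=2v/(1+\delta)$. Then $\beta(s)=2v/(1+\delta-s)$, and $\theta+\eta$ is the control \eqref{feed}.

\emph{Upper bounds.} Assume \eqref{gaps}, and let $y$ satisfy \eqref{con}. Put
\[
T_0=n^2,\qquad A=\{B_{T_0}\le\nu T_0/2\},\qquad m=\E[Y_{T_0}\1_A].
\]
Then $\P(A^c)=\E[M_{T_0}\1_A]=\Phi(-\nu n/2)\le1/T$ for large $T$. Proposition~\ref{pU} applies to $e^{N_t}=(Y_t\1_A+n^{-2})/(1-\zeta)$ and gives
\begin{equation}\label{log}
\E\ln(Y_{T_0}\1_A+n^{-2})\ge\ln(1-\zeta)-(\Lambda+o(1))\eps .
\end{equation}
By Jensen's inequality, $m\ge(1-\zeta)(1-(\Lambda+o(1))\eps)$. Now apply H\"older's inequality in \eqref{hell}, first conditionally on $\cF_{T_0}$ and then on $A$ and $A^c$. We get
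\begin{equation}\label{split}
\rho_T(y)^\gamma\le T^{\gamma-1}+\E\big[Y_{T_0}^\gamma M_{T_0}^{1-\gamma}\1_{A^c}\big]\le T^{\gamma-1}+(1-m)^\gamma .
\end{equation}
The control $y$ may depend on $T$ arbitrarily, so this is the upper bound in Theorem~\ref{th2}. The last assertion of that theorem is Lemma~\ref{A3}(iii).

A set $\cT$ as in Theorem~\ref{th1} contains, for every $c>0$, a sequence satisfying \eqref{gaps} with $p=1$. To find one, take for $t_{k+1}$ a point of $\cT$ close to $t_k+\sqrt{t_k}/(c\ln t_k)$. Removing dates can only increase $\rho_T^*$. Letting $c\to\infty$ gives the upper bound in Theorem~\ref{th1}.\qed

\subsection{Proof of Theorem~\ref{th3}}

(i) Passing to a subset of $\cT$, we may assume \eqref{gaps}. We keep the notation of the preceding proof. By \eqref{log}, \eqref{split} and the hypothesis, $m\to1-\zeta$.

Let $f$ be $\ln w$ or $w^\gamma$, and let $w_0>0$. If nonnegative variables $U_T$ satisfy $\limsup\E U_T\le w_0$ and $\liminf\E f(U_T)\ge f(w_0)$, then $\E|U_T-w_0|\to0$. Indeed, the gap between $f$ and its tangent at $w_0$ has expectation tending to zero. Outside any neighbourhood of $w_0$, this gap dominates a positive multiple of $|w-w_0|$.

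Apply this to $Y_{T_0}\1_A+n^{-2}$ under $\P$, using \eqref{log}. Apply it also to $Y_{T_0}\1_{A^c}/M_{T_0}$ under the measure $M_{T_0}\cdot\P$, using \eqref{split}. Together they give
\[
\E\,|Y_{T_0}-(1-\zeta)-\zeta M_{T_0}|\to0 .
\]
On $[0,T_0]$ the process $Y-(1-\zeta)-\zeta M$ is a sum of two terms. The first is the martingale with this terminal value. The second is the nonnegative supermartingale $Y_t-\E[Y_{T_0}|\cF_t]$, whose initial value $1-\E Y_{T_0}$ tends to zero. By the maximal inequalities both tend to zero uniformly in probability. Multiplying by $X^\theta$ proves (i).

(ii) The lower bound follows from Proposition~\ref{pL} and \eqref{equiv}. Conversely, assume \eqref{gaps}, and let $Q_t(y)\ge e^wQ_t(\theta)$ on $\cT\cap[n^2,T]$. It suffices to consider $0\le w\le1$. Proposition~\ref{pU} applied to $e^N=e^{-w}(Y+n^{-2})$, and Jensen's inequality, give $w\le(\Lambda+o(1))\eps$. For $\cT$ as in Theorem~\ref{th1}, pass to a subset and let $c\to\infty$ as before.\qed

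\appendix
\section{Appendix}

\subsection{Properties of the martingales \eqref{K}}

\begin{lemma}\label{A1}
The function $\Gamma$ is positive and decreasing. It is $O(r^{-1/2})$ at zero and $O(e^{-r/2})$ at infinity. For $0<s<\min(t,t')$,
\begin{equation}\label{cov}
\E\,K_s^tK_s^{t'}=1+\Gamma\big(\ln(tt'/s^2)\big),
\end{equation}
and this is a convex function of $s$. Moreover,
\[
\int_{\mathbb R}h\,k_r'\,\varphi=2\Gamma(r),\qquad 2\int_0^\infty\Gamma(r)\,dr=v .
\]
\end{lemma}

\begin{proof}
Let $e_m$ be the Hermite polynomials, orthonormal for the weight $\varphi$. Mehler's formula reads
\[
k_r(\xi)=\sum_{m\ge0}e^{-mr/2}e_m(z)e_m(\xi).
\]
Thus $\Gamma(r)=\sum_{m\ge1}e^{-mr/2}e_m(z)^2$. With the definition of $k_r$, this gives the first assertions. The left side of \eqref{cov} equals $\sum_{m\ge0}(s/\sqrt{tt'})^me_m(z)^2$, which gives both \eqref{cov} and the convexity.

Let $\psi$ be a polynomial or $\psi=k_r$. Integration by parts on each side of $z$ shows that
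\[
\int\psi'h\,\varphi=2\Big(\psi(z)-\int\psi\,\varphi\Big).
\]
The choice $\psi=k_r$ gives the first identity. Since $e_m'=\sqrt m\,e_{m-1}$, the choice $\psi=e_m$ gives $\int h\,e_{m-1}\varphi=2e_m(z)/\sqrt m$. By Parseval's identity, $v=4\sum_{m\ge1}e_m(z)^2/m=2\int_0^\infty\Gamma$.
\end{proof}

\subsection{Linearisation of the constraint}

\begin{lemma}\label{A2}
Let $t\ge1$ and $\eps\le1/4$. For every $\cF_{\check t}$-measurable $U\in L^4$,
\[
\left|\frac{\sqrt t}{\varphi(z)}\big(\P(V_t+U\ge0)-(1-\alpha)\big)-\E\big[UK^t_{\check t}\big]\right|
\le C\eps^{-3/4}t^{-1/20}\big(\|U\|_{L^4}^2+\|U\|_{L^4}^3\big).
\]
\end{lemma}

\begin{proof}
Put $\tau=\tau(t)\le t/2$ and $w=B_{\check t}-z\sqrt t$. Given $\cF_{\check t}$, the event $\{V_t+U\ge0\}$ has probability
\[
\Phi\Big(\frac{w+U}{\sqrt\tau}\Big)
=\Phi\Big(\frac w{\sqrt\tau}\Big)+U\varphi_\tau(w)+\frac{U^2}2\varphi_\tau'(w)+O\big(|U|^3\tau^{-3/2}\big).
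\]
The first term has expectation $1-\alpha$, and $\varphi_\tau(w)=\varphi(z)t^{-1/2}K^t_{\check t}$. The density of $w$ is at most $t^{-1/2}$, so $\E\varphi_\tau'(w)^2\le Ct^{-1/2}\tau^{-3/2}$. By the Cauchy--Schwarz inequality, the quantity to be estimated is at most
\[
Ct^{1/4}\tau^{-3/4}\|U\|_{L^4}^2+Ct^{1/2}\tau^{-3/2}\|U\|_{L^4}^3 .
\]
It remains to insert $\tau=\eps^{1/2}t^{2/5}$.
\end{proof}

\subsection{Properties of the equation \eqref{ode}}

\begin{lemma}\label{A3}
(i) If $0<\lambda<\Lambda$, the solution of \eqref{ode} with $\beta(0)=\lambda$ exists on $[0,1]$, and the minimisers $a(s)$, $b(s)$ are continuous there.

(ii) If $\lambda>\Lambda$ and $\delta>0$ is small, the solution with $\beta(\delta)=\lambda$ explodes before $1-2\delta$.

(iii) The constant \eqref{Lam} is finite, exceeds $2v$, and tends to $2v$ as $c\to\infty$.
\end{lemma}

\begin{proof}
In the continuous case, $1/\beta+s/(2v)$ is constant along solutions. If $p<1$, then $\beta^{-2}+c_\alpha s^{p+1}/(3(p+1))$ is constant. This gives (i) and (ii) in these cases.

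Let $p=1$ and $c<\infty$. For $w>0$ we have $0<l(w)<w^2/(2v)$, and $l(w)\ge w^2/C$ for $w\ge1$. Thus the integrand in \eqref{Lam} is positive, bounded near zero and $O(w^{-2})$ at infinity. It decreases to zero as $c\to\infty$, which proves (iii).

By scaling, $L(s,\beta)=s^{-2}l(s\beta)$. So $w=s\beta$ solves $sw'=w+l(w)$. The solution through a point $(s,\beta)$ therefore explodes at the time
\begin{multline*}
s\exp\int_{s\beta}^\infty\frac{dw}{w+l(w)}\\
=\Big(s+\frac{2v}\beta\Big)\exp\int_{s\beta}^\infty\left(\frac1{w+l(w)}-\frac1{w+w^2/(2v)}\right)dw .
\end{multline*}
This tends to $\Lambda/\lambda$ as $(s,\beta)\to(0,\lambda)$. Since $L$ is continuous and locally Lipschitz in $\beta$ up to $s=0$, we obtain (ii) and the existence in (i). The minimisers are determined by $a=vc_\alpha sb^2/2$ and $a+b=\beta$, so they are continuous.
\end{proof}

\end{document}
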